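# Optimal scalings and primal constraints for IETI-DP and BDDC: the sharp constant of the squared logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the $\log^2(H/h)$ bound for IETI-DP and BDDC can be improved by the choice of the scaling and, in three dimensions, of the primal constraints. We consider a fixed conforming multipatch domain with regular $C^1$ geometrical mappings, a patchwise constant diffusion coefficient, a fixed spline degree and quasi-uniform knots. We admit every scaling that computes the values inside an interface from the two adjacent patches, including the stiffness and deluxe scalings.

In three dimensions, let $m$ be at least the number of standard vertex, edge and face constraints. The infimum of the largest eigenvalue, over all such scalings and all choices of $m$ primal constraints, is $(\gamma^2+o(1))\log^2(H/(mh))$ as $mh/H\to0$. In two dimensions, with vertex values and edge averages as primal variables, it is $(\gamma^2+o(1))\log^2(H/h)$. The constant $\gamma$ is given by a small matrix problem. For a constant coefficient and a three-dimensional domain with an interior edge shared by at least four patches, $\gamma^2\ge16/\pi^4$, with equality for Cartesian partitions of a box. We also characterize the layouts with $\gamma=0$. On these, the standard constraints and a diagonal scaling give a bounded condition number.

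## 1 Introduction

Isogeometric analysis (IgA) discretizes a partial differential equation with the splines that describe the computational domain [1]. Realistic domains consist of several patches, which are natural subdomains for a solver. The dual-primal isogeometric tearing and interconnecting (IETI-DP) method [2] uses them in the manner of FETI-DP [3, 4]. Apart from trivial eigenvalues, it has the same spectrum as balancing domain decomposition by constraints (BDDC) [5, 6].

Building on [7], Hofer and Langer [8] proved the condition number bound $C(1+\log^2(H/h))$ for planar domains with a different geometrical mapping on each patch. Their result covers the coefficient scaling and a modified stiffness scaling. In their two- and three-dimensional experiments, neither the coefficient nor the stiffness scaling is consistently better. Bounds that are explicit in the degree were obtained in [9], and further three-dimensional experiments are reported in [10]. Other options are the deluxe scaling [11] and adaptively chosen primal constraints [12, 13].

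For particular finite element preconditioners on model partitions, the squared logarithm is known to be sharp up to an unspecified constant. We refer to Brenner and Sung [14], Brenner and He [15], and the survey [16]. Pechstein and Dohrmann [13] proved an optimality property of the deluxe scaling for the localized eigenproblems of adaptive methods. These results leave open how small the largest eigenvalue of the global operator can be made. We are not aware of a published answer.

The aim of this paper is to find this optimum asymptotically, including its constant. We minimize over all scalings that compute the values inside an interface from the two adjacent patches. For a fixed regular geometry and a fixed degree, we prove the following.

- In three dimensions, let $m$ be at least the number of standard constraints. The optimum over all scalings and all sets of $m$ constraints is $(\gamma^2+o(1))\log^2(H/(mh))$ as $mh/H\to0$. In two dimensions, with vertex values and edge averages, it is $(\gamma^2+o(1))\log^2(H/h)$. Diagonal scalings suffice in both cases (Theorem 1).
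- For a constant coefficient, equal weights are optimal to leading order at every interior vertex (2D) or edge (3D), whatever the angles. If four or more patches meet there, then $\gamma^2\ge4/\pi^4$ in 2D and $\gamma^2\ge16/\pi^4$ in 3D. Cartesian partitions attain these values (Theorem 2).
- With the standard constraints, either every scaling suffers the squared logarithm, or some diagonal scaling has a bounded condition number. A combinatorial condition on the layout decides which (Theorem 3).

The largest eigenvalue always bounds the condition number from above. In the above setting it equals the condition number of BDDC in 2D. It equals that of IETI-DP in 3D if some edge not contained in the Dirichlet boundary belongs to at least three patches (Remark 1).

The proofs use logarithmic test functions in the spirit of [14, 15] and cut-off functions as in [3, Ch. 4]. The new point is that, on suitable test functions, an arbitrary scaling acts like a single number per interface.

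Our model problem is posed on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$:
$$-\operatorname{div}(\alpha\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad \alpha\,\partial_nu=g_N\ \text{ on }\partial\Omega\setminus\Gamma_D.\tag{1}$$

Section 2 describes the geometry and the discretization. Section 3 introduces the method and proves the matching bounds. Section 4 evaluates $\gamma$ for two classes of examples, and Section 5 contains conclusions.

## 2 Preliminaries on multipatch isogeometric analysis

### 2.1 Multipatch geometries

Let $Q=(0,1)^d$, and let $\Omega$ be partitioned into at least two patches $\Omega^{(k)}=G^{(k)}(Q)$. A $(d-1)$-dimensional face of a patch is called a *side*. A side shared by two patches is an *interface*.

**Assumption 1.** Each $G^{(k)}\in C^1(\overline Q)$ is injective and has an invertible Jacobian on $\overline Q$. Two closed patches meet, if at all, in one common vertex, edge or face. There their parametrizations agree up to a symmetry of $Q$. The set $\Gamma_D$ is a non-empty union of closed sides, and $\alpha$ equals a constant $\alpha^{(k)}>0$ on $\Omega^{(k)}$.

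A *junction* is a $(d-2)$-dimensional face of an interface, that is, a vertex for $d=2$ and an edge for $d=3$. Since $\Omega$ is Lipschitz, the patches containing a given point are connected through interfaces containing that point.

We number the patches around a junction $J$ as $\Omega_1,\dots,\Omega_n$, with $\Omega_j$ lying between the sides $F_{j-1}$ and $F_j$. The coefficient on $\Omega_j$ is $\alpha_j$, and its physical opening angle at $x\in J$ is $\theta_j(x)\in(0,\pi)$. At an *interior* junction, indices are taken modulo $n$, and we have $\sum_j\theta_j=2\pi$ and $n\ge3$. At a *boundary* junction, $F_0$ and $F_n$ lie in $\partial\Omega$.

### 2.2 B-spline discretization

**Assumption 2.** Each patch carries tensor product B-splines $N_i$ of a fixed degree $p\ge1$. The knot vectors are open, have interior multiplicities at most $p$, and match on interfaces. All non-empty knot spans have length in $[c_qh,h]$ for a fixed $c_q>0$.

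Since $h$ is measured in $Q$, the number $1/h$ plays the role of $H/h$. We identify functions on a patch with their pull-backs. Unless stated otherwise, gradients, distances and the $L^2$ norms $\|\cdot\|_U$ refer to $Q$.

The constants $c,C>0$ may depend on the geometry, $\alpha$, $p$, $c_q$ and an auxiliary parameter $\varepsilon$. They do not depend on $h$. The constant in $O(\varepsilon)$ does not depend on $\varepsilon$ either.

We locate the coefficient $v_i$ of a spline $v=\sum_iv_iN_i$ at the Greville point $\bar\xi_i$. This point lies on a face of $Q$ exactly when $N_i$ does not vanish identically on that face. We use the standard facts [17]
$$\sum_iN_i=1,\qquad\sum_i\bar\xi_iN_i(\xi)=\xi,\qquad|\nabla N_i|\le C/h,\qquad|v_i|\le Ch^{-d/2}\|v\|_K,\tag{2}$$
where $K$ is any cell in the support of $N_i$. Together with the Poincaré inequality on cells, they give the norm equivalence used in [7, 8]:
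$$c\|\nabla v\|_Q^2\le h^{d-2}\sum_{i,i'\text{ adjacent}}|v_i-v_{i'}|^2\le C\|\nabla v\|_Q^2.\tag{3}$$

For a function $\chi$ on $\overline Q$ we put $\chi*v=\sum_i\chi(\bar\xi_i)v_iN_i$. We write $\widetilde K$ for the union of the supports of the B-splines active on $K$. It is a box of diameter at most $Ch$.

**Lemma 1.** *Let $M_i=\sup_{\widetilde K}|\nabla^i\chi|$. Then $\|\nabla(\chi*v)\|_K\le Ch^{-1}M_0\|v\|_K$. If $\chi\in C^2(\widetilde K)$, then also*
$$|\chi*1-\chi|+h|\nabla(\chi*1-\chi)|\le Ch^2M_2\quad\text{on }K,$$
$$\|\nabla(\chi*v)-v\nabla\chi\|_K\le C(M_0+hM_1)\|\nabla v\|_K+ChM_2\|v\|_K.$$

*Proof.* The first estimate follows from (2). For the second, subtract a linear Taylor polynomial from $\chi$, which is reproduced by (2). For the third, write $v=\bar v+(v-\bar v)$, where $\bar v$ is the mean over $K$. Apply the second estimate to the part $\bar v$. For the remainder, use the first estimate and $\|v-\bar v\|_K\le Ch\|\nabla v\|_K$. ∎

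## 3 The IETI-DP method with general scalings and its analysis

### 3.1 Intermediate spaces and scalings

Let $V^{(k)}$ be the space of splines on $\Omega^{(k)}$ that vanish on $\Gamma_D\cap\overline{\Omega^{(k)}}$. On $\prod_kV^{(k)}$ we use the physical energy
$$\|w\|_\alpha^2=\sum_k\alpha^{(k)}\int_{\Omega^{(k)}}|\nabla_xw^{(k)}|^2\,dx.$$
Let $W$ consist of the discrete harmonic functions, which minimize the energy for given coefficients on the interfaces. Let $\widehat W$ be the subspace of continuous ones.

An *intermediate space* is any space $\widetilde W$ with $\widehat W\subset\widetilde W\subset W$ on which $\|\cdot\|_\alpha$ is a norm. Its codimension in $W$ is the *number of primal constraints*. The constraints need not be local and may depend on $h$.

The *standard space* is defined by the continuity of the vertex values and edge averages for $d=2$, and additionally of the face averages for $d=3$. These are Algorithms C and B of [8], respectively.

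**Definition 1.** A *scaling* is a linear map $E:\widetilde W\to\widehat W$ with two properties. It is the identity on $\widehat W$. For each interface $F$ between $\Omega^{(k)}$ and $\Omega^{(l)}$, the coefficients of $Ew$ in the relative interior of $F$ depend only on $w^{(k)}$ and $w^{(l)}$. We put
$$\omega(\widetilde W,E)=\max_{0\ne w\in\widetilde W}\frac{\|Ew\|_\alpha^2}{\|w\|_\alpha^2}.$$
A scaling is *diagonal* if $(Ew)_i=\sum_k\delta_i^{(k)}w_i^{(k)}$, where the sum runs over the patches sharing the coefficient $i$ and the weights are real and sum to one.

The multiplicity, coefficient and stiffness scalings are diagonal. The deluxe scaling multiplies the interior coefficients of $F$ by matrices built from the two adjacent Schur complements, so it is covered as well. Some locality has to be required, because the orthogonal projection onto $\widehat W$ has norm one.

Let $\widetilde S$ and $\widehat S$ represent the energy on $\widetilde W$ and $\widehat W$. Let $B$ be the jump operator on $\widetilde W$, with kernel $\widehat W$, and define $B_D^T$ on its range by $B_D^TB=I-E$. The preconditioned operators are
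$$P_{\rm BDDC}=E\widetilde S^{-1}E^T\widehat S,\qquad P_{\rm IETI}=(B_D\widetilde SB_D^T)(B\widetilde S^{-1}B^T).$$
The second acts on the multipliers modulo $\ker B^T$. The next lemma is a form of the known algebraic theory [5, 6].

**Lemma 2.** *Let $\widetilde W\ne\widehat W$. All eigenvalues of both operators are at least one, and the largest is $\omega$. If $\dim\widetilde W<2\dim\widehat W$, then $\kappa(P_{\rm BDDC})=\omega$. If $\dim\widetilde W>2\dim\widehat W$, then $\kappa(P_{\rm IETI})=\omega$.*

*Proof.* Split $\widetilde W=\widehat W\oplus\widehat W^\perp$ in the energy inner product, and let $Z=E|_{\widehat W^\perp}$. Then $P_{\rm BDDC}=EE^*=I+ZZ^*$. The map $\widetilde S^{-1}B^T$ identifies the multipliers with $\widehat W^\perp$. It transforms $P_{\rm IETI}$ into $(I-E)^*(I-E)|_{\widehat W^\perp}=I+Z^*Z$. Both operators have largest eigenvalue $1+\|Z\|^2=\omega$. The dimension conditions force $Z^*$ or $Z$, respectively, to have a kernel. ∎

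**Remark 1.** For $d=2$ and small $h$, the standard space satisfies the first dimension condition. Indeed, only the coefficients inside interfaces are doubled, and they are subject to at least one constraint.

For $d=3$ we have $\dim W-2\dim\widehat W=\sum_i(n_i-2)$, where $n_i\ge2$ counts the patches sharing the non-Dirichlet interface coefficient $i$. If a junction $J\not\subset\Gamma_D$ has $n\ge3$, this sum is at least $c/h$. The second condition then holds for every space with at most $m$ constraints, once $mh$ is small.

### 3.2 General results on junctions

Fix a junction $J$, a point $x\in J$, and a real number $\delta_j$ for each interface $F_j$ at $J$. Consider the vectors $a\in\mathbb R^n$ with $a_j=0$ whenever $\Omega_j$ has a Dirichlet side at $J$. For each interface put
$$e_j=\delta_ja_j+(1-\delta_j)a_{j+1}.$$
At a boundary junction, put $e_0=0$ if $F_0$ is a Dirichlet side and $e_0=e_1$ otherwise. Likewise put $e_n=0$ or $e_n=e_{n-1}$. Define
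$$(Ta)_j=\sqrt{\alpha_j/\theta_j(x)}\;(e_j-e_{j-1}),\qquad|a|_x^2=\sum_j\alpha_j\theta_j(x)a_j^2,\qquad\tau(x,\delta)=\max_{|a|_x\le1}|Ta|.\tag{4}$$

The matrix $T$ is affine in $\delta$. Hence $\tau(x,\cdot)$ is convex and attains its minimum. Changing the angles by factors at most $1+\varepsilon$ changes $\tau$ by at most this factor, so the minimum is continuous in $x$.

**Definition 2.** A junction is *clamped* if $d=2$ or $J\subset\Gamma_D$, and *free* otherwise. Put $c_J=1/\pi$ for clamped and $c_J=2/\pi$ for free junctions, and
$$\mu_J=\max_{x\in J}\min_\delta\tau(x,\delta),\qquad\gamma=\max_Jc_J\mu_J.$$

Thus $\gamma$ depends only on the layout, the physical angles, the coefficient and the boundary conditions. We write $\delta^\alpha_j=\alpha_j/(\alpha_j+\alpha_{j+1})$ for the weights of the coefficient scaling.

We next introduce cylindrical coordinates. For $d=3$, let $x(s)$, $0\le s\le1$, be the common parametrization of $J$. Put $\sigma(s)=|x'(s)|$ and $\rho(s)=s(1-s)$. For $d=2$, the variable $s$ and all terms involving $\partial_s$ are omitted, and $\sigma=\rho=1$.

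**Lemma 3.** *For each small $\varepsilon>0$ there are $\eta\in(0,1)$ and coordinates $(r,\lambda,s)$, with $0<r<4\eta\rho(s)$ and $0\le\lambda\le1$, on a cone around $J$ in each $\Omega_j$, with the following properties.*

1. *Cones of different junctions are disjoint. A cone meets $\partial\Omega_j$ only in $F_{j-1}$, where $\lambda=0$, and in $F_j$, where $\lambda=1$. On an interface, both patches use the same coordinates $(r,s)$.*
2. *The coordinate $r$ is comparable to the distance from $J$, and $s$ is smooth up to $J$. For $i=1,2$ we have $|\nabla^ir|\le Cr^{1-i}$ and $|\nabla^i\lambda|\le Cr^{-i}$.*
3. *The physical energy density is*
$$|\nabla_xu|^2dx=(1+O(\varepsilon))\Big(\theta_j|r\partial_ru|^2+\frac{|\partial_\lambda u|^2}{\theta_j}+\frac{\theta_j}{\sigma^2}|r\partial_su|^2\Big)\sigma\,\frac{dr}r\,d\lambda\,ds.\tag{5}$$

*Proof.* After a symmetry of $Q$, the point $x(s)$ corresponds to $(0,0,s)$ in each patch. Let $t_j(s)$ be the physical unit vector that is normal to $J$, tangent to $F_j$ and points into $F_j$. The unit vector
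$$\frac{\sin((1-\lambda)\theta_j)\,t_{j-1}+\sin(\lambda\theta_j)\,t_j}{\sin\theta_j}$$
turns from $t_{j-1}$ to $t_j$ at speed $\theta_j$. Pull it back by the Jacobian at $(0,0,s)$.

The pull-back of $t_j$ is a continuous field in the parameter plane of $F_j$, common to both adjacent patches. Replace it by a smooth field in that plane, and replace $\theta_j$ by a smooth function $\tilde\theta_j$, both with uniform error at most $\varepsilon$. Call the resulting vector $b_j(\lambda,s)$, and set
$$\xi=(0,0,s)+r\,b_j(\lambda,s).$$

In the variable $y=r(\cos\lambda\tilde\theta_j,\sin\lambda\tilde\theta_j)$, this map is affine in $y$, smooth in $s$, and has an invertible Jacobian at $y=0$. It is therefore a diffeomorphism near the axis. For small $\eta$ this gives properties 1 and 2.

If $\eta$ is small enough, continuity of the Jacobian of the geometrical mapping shows that the physical images of $\partial_r$, $(r\theta_j)^{-1}\partial_\lambda$ and $\sigma^{-1}\partial_s$ are within $O(\varepsilon)$ of an orthonormal frame. This is (5). ∎

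### 3.3 A lower bound for all scalings

**Proposition 1.** *Let $J$ be a junction with $n$ patches. The following bounds hold uniformly over all scalings and all spaces of the stated type.*

*(a) If $d=3$ and $\widetilde W$ has at most $m\ge1$ primal constraints, then $\sqrt\omega\ge(c_J\mu_J-o(1))\log\frac1{mh}$ as $mh\to0$.*

*(b) If $d=2$ and $\widetilde W$ is the standard space, then $\sqrt\omega\ge(c_J\mu_J-o(1))\log\frac1h$.*

*(c) If $d=2$ and $\widetilde W$ is defined by the vertex values and at most $m\ge0$ further constraints, with $m$ fixed, then $\sqrt\omega\ge\big(\frac{c_J\mu_J}{nm+1}-o(1)\big)\log\frac1h$.*

*For the coefficient scaling, $\mu_J$ may be replaced by $\max_x\tau(x,\delta^\alpha)$.*

*Proof.* We first prove (a). All constants in this part are independent of $m$, $\widetilde W$ and $E$. Fix $x_0=x(s_0)$ with $0<s_0<1$. Choose a closed interval $\mathcal I\subset(0,1)$ around $s_0$ on which $\sigma$ and the $\theta_j$ vary by a factor at most $1+\varepsilon$. Below, these quantities are evaluated at $s_0$.

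*Step 1: test functions.* Put
$$\ell=\frac\eta m\min_{\mathcal I}\rho,\qquad L=\log\frac{\ell}{C_0h}=\log\frac1{mh}+O(1).$$
Here $C_0$ is so large that the B-splines located on $\partial F_j$ vanish for $C_0h\le r\le\ell$, $s\in\mathcal I$.

Smoothing $\sqrt2\sin(t/c_J)$ on $[0,1]$ gives a function $\varphi\in C^\infty(\mathbb R)$ with
$$\|\varphi\|_{L^2(0,1)}=1,\qquad\|\varphi'\|_{L^2(0,1)}\le(1+\varepsilon)/c_J.$$
It vanishes for $t\le0$ and is constant for $t\ge1$, the constant being zero if $J$ is clamped. Let $\psi(r)=\varphi(L^{-1}\log(\ell/r))$.

Divide $\mathcal I$ into $nm+1$ equal intervals, and place a scaled copy of one fixed smooth bump in each. For a linear combination $g$ of these bumps, put
$$\phi=\psi(r)g(s),\qquad\phi_h=\phi*1,$$
with $\phi$ extended by zero outside the cones of $J$. The function $\phi$ is smooth on each closed patch, and $\phi_h$ is continuous across interfaces.

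Let $\phi_j\in W$ have the interface coefficients of $\phi_h$ on $\Omega_j$ and vanish on all other patches. Then $\sum_j\phi_j\in\widehat W$. The requirements $\phi_1,\dots,\phi_n\in\widetilde W$ are at most $nm$ homogeneous linear conditions on $g$. We can therefore satisfy them with $\|g\|_{L^2}=1$.

*Step 2: their energy.* We have $\|g'\|_{L^2}\le Cm$ and $|\psi(r)|\le CL^{-1}\log(\ell/\max(r,C_0h))$ for $r\le\ell$. Hence
$$\iint|r\partial_r\phi|^2\frac{dr}r\,ds=\frac{\|\varphi'\|^2}L,\qquad\iint|r\partial_s\phi|^2\frac{dr}r\,ds\le\frac{Cm^2\ell^2}{L^2}\le\frac C{L^2}.$$

Let $\bar g(s)$ be the largest absolute amplitude of the bumps within distance $1/m$ of $s$, so that $\|\bar g\|_{L^2}\le C$. Since $m\le C/\ell$, Lemma 3 gives, at every point $(r,\lambda,s)$ of a cell $K$,
$$\sup_{\widetilde K}|\nabla^2\phi|\le\frac{C\,\bar g(s)}{L\,(r+h)^2}.\tag{6}$$
Lemma 1 and $\int_0^\infty h^2(r+h)^{-4}r\,dr\le1$ now yield $\|\nabla(\phi_h-\phi)\|_Q\le C/L$.

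Take $a$ as in (4) with $|a|_{x_0}=1$, and put $w=\sum_ja_j\phi_j\in\widetilde W$. (If no such $a$ exists, there is nothing to prove.) Whenever $a_j\ne0$, the spline $\phi_h$ satisfies the Dirichlet conditions of $\Omega_j$, so its energy there bounds that of $\phi_j$. By (5),
$$\|w\|_\alpha\le(1+O(\varepsilon))\,c_J^{-1}\sqrt{\sigma/L}+C/L.\tag{7}$$

*Step 3: the scaling reduces to numbers.* For each side $F_j$ define
$$\Lambda_j(z)=\frac1L\int_{\mathcal I}\int_{C_0h}^\ell z|_{F_j}\,\psi(r)g(s)\,\frac{dr}r\,ds.$$
Then $\Lambda_j(\phi)=1$. By (6) and Lemma 1, $|\Lambda_j(\phi_h)-1|\le C/L^2$.

Let $F_j$ be an interface. The functional $\Lambda_j$ sees only coefficients in the interior of $F_j$, so Definition 1 gives $\Lambda_j(E\phi_i)=0$ for $i\notin\{j,j+1\}$. Since $E$ fixes $\sum_i\phi_i$, it follows that
$$\Lambda_j(E\phi_j)+\Lambda_j(E\phi_{j+1})=\Lambda_j(\phi_h).$$
Put $\delta_j=\Lambda_j(E\phi_j)$. These numbers do not depend on $a$. For $z=Ew$ we obtain
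$$|\Lambda_j(z)-e_j|\le C/L^2,$$
with $C$ independent of the size of $\delta$. On a Dirichlet side, $\Lambda_j(z)=0=e_j$.

*Step 4: the energy after averaging.* The Cauchy–Schwarz inequality gives
$$L\,|\Lambda_j(z)-\Lambda_{j-1}(z)|^2\le\iiint|\partial_\lambda z|^2\,\frac{dr}r\,d\lambda\,ds,$$
where the integral is over $C_0h<r<\ell$, $s\in\mathcal I$ in $\Omega_j$. Multiply by $\sigma\alpha_j/\theta_j$ and sum over the patches without a Neumann side at $J$. For the other patches, $(Ta)_j=0$. By (5),
$$\|Ew\|_\alpha\ge(1-O(\varepsilon))\sqrt{\sigma L}\,\big(|Ta|-C/L^2\big).$$

Choose $a$ with $|Ta|=\tau(x_0,\delta)$ and divide by (7). This gives
$$\sqrt\omega\ge\big(1-O(\varepsilon)-CL^{-1/2}\big)\,c_JL\,\tau(x_0,\delta)-C.$$
Bound $\tau(x_0,\delta)$ from below by its minimum over $\delta$. Let $L\to\infty$, then $\varepsilon\to0$, and take the supremum over $x_0$. This proves (a). For the coefficient scaling, $\delta_j=\delta_j^\alpha\Lambda_j(\phi_h)\to\delta_j^\alpha$, which gives the last assertion.

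*Step 5: two dimensions.* Take $g=1$ and $\ell=\eta$. All vertex values of $\phi_h$ vanish.

For (b), the average of $\phi_h$ over each interface $F_j$ is $O(1/L)$. We cancel it by subtracting from $\phi$ a multiple, of size $O(1/L)$, of a fixed continuous and patchwise smooth bump at the midpoint of $F_j$. This changes neither (7) nor the values $\Lambda_j(\phi_h)$.

For (c), replace $\varphi$ by a normalized linear combination of $nm+1$ copies of itself, compressed to disjoint intervals of length $1/(nm+1)$. Choose the combination so that all $\phi_j$ lie in $\widetilde W$. This multiplies $\|\varphi'\|$ by $nm+1$, and the constants now depend on the fixed number $m$. Steps 2–4 apply in both cases. ∎

### 3.4 A matching upper bound

Let $d=3$ and $\ell\in\{1,\frac12,\frac14,\dots\}$. Start from the parameter square of an interface $F$, and repeatedly quarter every square that touches $\partial F$ and has side length greater than $\ell$. This produces at most $C/\ell$ squares $q$, with side lengths
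$$\ell_q\le\ell+\operatorname{dist}(q,\partial F).$$
Let $\widetilde W_\ell$ be the subspace of the standard space in which the averages over the images of all these squares are continuous. It has at most $C/\ell$ primal constraints, and $\widetilde W_1$ is the standard space. For $d=2$ we use only $\ell=1$ and the standard space $\widetilde W_1$.

In this subsection, $L=\log(\ell/h)\ge1$, and all constants are independent of $\ell$.

Let $w\in\widetilde W_\ell$, and let $F$ be the interface between $\Omega^{(k)}$ and $\Omega^{(l)}$. Identify the two parameter domains by the symmetry that matches $F$. Transfer $w^{(l)}$ to the spline space of $\Omega^{(k)}$ by copying, for each index, the coefficient with the same tangential indices and the nearest normal Greville abscissa. Then subtract $w^{(k)}$. Consecutive Greville abscissae have distance comparable to $h$, so by (3) the resulting spline $v_{kF}$ satisfies
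$$v_{kF}=w^{(l)}-w^{(k)}\ \text{ on }F,\qquad\|\nabla v_{kF}\|_Q\le C\|w\|_\alpha.\tag{8}$$

Let $r_F$ be the distance to $\partial F$. For $d=3$, let $\rho_F$ be the distance to the vertices of $F$. In the cone of a junction $J\subset\partial F$, the function $r_F$ is comparable to $r$. Put
$$R(s)=\min(\ell,\eta\rho(s)),\qquad U_J=\{r<R(s)\},\qquad U_J'=\{r<R(s)/2\}.$$
We shall use the one-dimensional trace inequality
$$|u(r_0)|^2\le C\int_{r_0/2}^{r_0}\big(|u|^2+|r\partial_ru|^2\big)\frac{dr}r.\tag{9}$$

**Lemma 4.** *Let $v=v_{kF}$, and let $Q'=Q\setminus\bigcup_{J\subset\partial F}U'_J$.*

*(a) We have $\|v\|_Q+\|v/r_F\|_{Q'}\le C\|\nabla v\|_Q$. For $d=3$, also $\|v/\rho_F\|_Q\le C\|\nabla v\|_Q$.*

*(b) For $J\subset\partial F$ we have $\|h(r+h)^{-2}v\|_{U_J}\le C\sqrt L\,\|\nabla v\|_Q$. If $J$ is clamped, the factor $\sqrt L$ can be dropped.*

*Proof.* (a) For $d=2$ this is the Poincaré inequality, since $v$ has zero average on $F$ and $r_F\ge c$ on $Q'$.

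Let $d=3$. On each square $q$, the function $v$ has zero mean with respect to a density bounded above and below. The trace and Poincaré inequalities on the cube $\hat q=q\times(0,\ell_q)$ give $\|v\|_q^2\le C\ell_q\|\nabla v\|_{\hat q}^2$. The cubes are disjoint, so
$$\int_F\frac{v^2}{r_F+\ell}\le C\|\nabla v\|_Q^2.$$
Consider a line normal to $F$, with coordinate $t$, and let $b$ be the value of $r_F+\ell$ at its foot. Along the line, $r_F+\ell$ is comparable to $b+t$. Hardy's inequality gives
$$\int_0^1\frac{v^2}{(b+t)^2}\,dt\le\frac{2v(0)^2}b+8\int_0^1|\partial_tv|^2\,dt.$$
Hence $\|v/(r_F+\ell)\|_Q\le C\|\nabla v\|_Q$, which also bounds $\|v\|_Q$.

The three-dimensional Hardy inequality gives $\|v/\rho_F\|_Q\le C\|v\|_{H^1(Q)}$. On $Q'$ we have $r_F\ge c\min(\ell,\rho_F)$, and therefore $1/r_F\le C/(r_F+\ell)+C/\rho_F$. This proves (a).

(b) By (9) and (a), $\iint|v(R(s),\lambda,s)|^2\,d\lambda\,ds\le C\|\nabla v\|_Q^2$. Along each ray,
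$$|v(r)|^2\le2|v(R)|^2+2\log(\ell/r)\int_0^R|t\,\partial_rv(t)|^2\,\frac{dt}t.$$
The claim follows because $\int_0^\ell h^2(r+h)^{-4}(1+\log(\ell/r))\,r\,dr\le CL$.

If $J$ is clamped, the coefficients of $v$ on $J$ vanish. Then (3) gives $\|v\|_{U_J\cap\{r<h\}}\le Ch\|\nabla v\|_Q$, which settles the part $r<h$. For $h<r<R(s)$, repeat the preceding argument starting from $r_0=h$. It now produces the bounded integral $\int_h^\infty h^2r^{-3}(1+\log(r/h))\,dr$. ∎

**Proposition 2.** *At every junction, let smooth weights $\delta(s)$ be given, independent of $h$. Put $\gamma(\delta)=\max_Jc_J\max_s\tau(x(s),\delta(s))$. For each small $\varepsilon>0$ there is a diagonal scaling $E$ with*
$$\sqrt{\omega(\widetilde W_\ell,E)}\le(1+O(\varepsilon))\,\gamma(\delta)L+C\sqrt L,$$
*where $C$ also depends on $\delta$. If $\delta=\delta^\alpha$ at all junctions, then $E$ is the coefficient scaling.*

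*Proof. Step 1: the weights.* Let $\zeta$ be smooth, with values in $[0,1]$, equal to one on $[0,\frac12]$ and to zero on $[1,\infty]$. Put $\zeta_J=\zeta\big(r/(2\eta\rho(s))\big)$ on the cones of $J$ and $\zeta_J=0$ elsewhere. For the interface $F$ between $\Omega^{(k)}$ and $\Omega^{(l)}$, define on $\Omega^{(k)}$
$$\chi^0=\frac{\alpha^{(l)}}{\alpha^{(k)}+\alpha^{(l)}}\prod_{F'\ne F}\zeta\Big(\frac{\operatorname{dist}(\cdot,F)}{\operatorname{dist}(\cdot,F')}\Big),$$
where $F'$ runs over the other sides of the patch. If $\Omega^{(k)}=\Omega_j$ at the junction $J\subset\partial F$, put
$$\chi^J=(1-\delta_j(s))\,\lambda\quad\text{if }F=F_j,\qquad\chi^J=\delta_{j-1}(s)\,(1-\lambda)\quad\text{if }F=F_{j-1}.$$
The factor $\lambda$ or $1-\lambda$ is omitted if the other side of $\Omega_j$ at $J$ is a Neumann side. Finally, set $\chi_{kF}=0$ on $\partial F$, and elsewhere
$$\chi_{kF}=\sum_{J\subset\partial F}\zeta_J\chi^J+\Big(1-\sum_{J\subset\partial F}\zeta_J\Big)\chi^0.$$

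On the support of $\chi^0$ we have $\operatorname{dist}(\cdot,F')\ge cr_F$ for all $F'\neq F$. Together with Lemma 3 this gives
$$|\nabla^i\chi_{kF}|\le Cr_F^{-i},\qquad i=0,1,2.\tag{10}$$
Moreover, $\chi_{kF}$ vanishes on the other interfaces and on the Dirichlet sides of the patch, and $\chi_{kF}+\chi_{lF}=1$ in the interior of $F$. There we may therefore define
$$(Ew)_i=w_i^{(k)}+\chi_{kF}(\bar\xi_i)\big(w_i^{(l)}-w_i^{(k)}\big).$$
On the junctions we use the weights of the coefficient scaling. For $\delta=\delta^\alpha$, the map $E$ is the coefficient scaling everywhere.

*Step 2: a comparison function.* Put
$$z^{(k)}=w^{(k)}+\sum_F\chi_{kF}*v_{kF}+y^{(k)},$$
where $y^{(k)}$ has the coefficients $(Ew)_i-w_i^{(k)}$ on the junctions and zero coefficients elsewhere. Then $z^{(k)}\in V^{(k)}$, and $z$ has the same interface coefficients as $Ew$. Hence $\|Ew\|_\alpha\le\|z\|_\alpha$.

For $J\subset\partial F$ we have $\nabla\chi_{kF}=\partial_\lambda\chi^J\,\nabla\lambda+O(1)$ on $U_J$. Define $Y_{kF}=v_{kF}\,\partial_\lambda\chi^J\,\nabla\lambda$ on these sets $U_J\cap\{r>h\}$, and $Y_{kF}=0$ elsewhere. We compare $\nabla z^{(k)}$ with $Y=\sum_FY_{kF}$.

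- On cells with $r_F\ge Ch$, Lemma 1 and (10) bound $\|\nabla(\chi_{kF}*v_{kF})-v_{kF}\nabla\chi_{kF}\|_K$ by $C\|\nabla v_{kF}\|_K+C\|hr_F^{-2}v_{kF}\|_K$. The difference $v_{kF}\nabla\chi_{kF}-Y_{kF}$ is controlled there by Lemma 4(a).
- On the other cells, both $\nabla(\chi_{kF}*v_{kF})$ and $Y_{kF}$ have norm at most $Ch^{-1}\|v_{kF}\|_K$.
- Each coefficient of $y^{(k)}$ is a bounded combination of coefficient jumps across the interfaces through its location. By (2) and (3), $\|\nabla y^{(k)}\|_Q^2$ is at most $C\sum h^{-2}\|v_{k'F'}\|_K^2$, summed over all $k',F'$ and the cells $K$ touching $\partial F'$.

Summation, (8) and Lemma 4 give, on every patch,
$$\|\nabla z^{(k)}-Y\|_Q\le C\|w\|_\alpha+C\sum_{k',F'}\big\|h(r_{F'}+h)^{-2}v_{k'F'}\big\|_Q\le C\sqrt L\,\|w\|_\alpha.\tag{11}$$

*Step 3: reduction to (4).* Fix $J$. Let $u_j(r,s)$ be the mean of $w|_{\Omega_j}$ over $\lambda$, except that $u_j=0$ if $\Omega_j$ has a Dirichlet side at $J$. In both cases,
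$$|w-u_j|\le\int_0^1|\partial_\lambda w|\,d\lambda\quad\text{on the cone in }\Omega_j.$$
Write $v_j^+$ and $v_j^-$ for the functions (8) on $\Omega_j$ that belong to $F_j$ and $F_{j-1}$. Compare each with its trace on that interface, where the coordinates of the two patches agree. By (5) and (8),
$$\iiint_{U_J}\big|v_j^\pm-(u_{j\pm1}-u_j)\big|^2\,\frac{dr}r\,d\lambda\,ds\le C\|w\|_\alpha^2.\tag{12}$$

On $U_J\cap\{r>h\}$ in $\Omega_j$ we have $Y=\big((1-\delta_j)v_j^+-\delta_{j-1}v_j^-\big)\nabla\lambda$. The term for a Dirichlet side is absent, and $Y=0$ if the patch has a Neumann side at $J$. In every case, replacing $v_j^\pm$ by $u_{j\pm1}-u_j$ turns the factor of $\nabla\lambda$ into $e_j-e_{j-1}$, evaluated at $a=u$.

Measure $Y$ in the physical energy norm, transforming it like a gradient. By (5) and (12), the norm of its part around $J$ is at most
$$(1+O(\varepsilon))\Big(\iint_{h<r<R(s)}|Tu|^2\,\sigma\,\frac{dr}r\,ds\Big)^{1/2}+C\|w\|_\alpha.\tag{13}$$

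*Step 4: the sharp constant.* For fixed $s$, the variable $t=\log r$ ranges over an interval of length at most $L$. Subtract from $Tu$ its value at $R$ or, if $J$ is clamped, its linear interpolant in $t$. Neither operation increases $\|\partial_tTu\|_{L^2(dt)}$. Wirtinger's inequality with one or two vanishing end values gives
$$\|Tu\|_{L^2(dt)}\le c_JL\,\|T\,r\partial_ru\|_{L^2(dt)}+\sqrt L\,\big(|Tu(R)|+|Tu(h)|\big),$$
where the term $|Tu(h)|$ occurs only for clamped $J$.

We have $|Tu|\le C\sum_j|u_{j+1}-u_j|$, summed over the interfaces. Thus (9), (12) and Lemma 4(a) bound the $L^2(ds)$ norm of $Tu(R)$ by $C\|w\|_\alpha$. For clamped $J$, Lemma 4(b) gives the same bound for $Tu(h)$. Finally, (4) and Jensen's inequality give
$$|T\,r\partial_ru|^2\le\tau^2\sum_j\alpha_j\theta_j\int_0^1\big|r\partial_r(w|_{\Omega_j})\big|^2\,d\lambda.$$

By (5), the expression (13) is therefore at most $(1+O(\varepsilon))\gamma(\delta)L$ times the energy norm of $w$ on the cones of $J$, plus $C\sqrt L\|w\|_\alpha$. The cones of different junctions are disjoint. Summing squares over $J$ and adding (11) completes the proof. ∎

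### 3.5 The optimal bound

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) For $d\in\{2,3\}$ and the standard space,*
$$\inf_E\omega(\widetilde W,E)=(\gamma^2+o(1))\log^2\frac1h\qquad\text{as }h\to0.$$

*(b) For $d=3$, let $m=m(h)$ be at least the number of primal constraints of the standard space. Then*
$$\inf_{\operatorname{codim}\widetilde W\le m}\ \inf_E\ \omega(\widetilde W,E)=(\gamma^2+o(1))\log^2\frac1{mh}\qquad\text{as }mh\to0.$$

*Here $E$ runs over all scalings of Definition 1. Both formulas remain true if only diagonal scalings are admitted.*

*Proof.* The lower bounds are Proposition 1(a) and (b).

For the upper bounds, note that a minimizer of $\tau(x(s_0),\cdot)$ satisfies $\tau\le\mu_J+\varepsilon$ for $s$ near $s_0$. Since $\tau$ is convex in $\delta$, a partition of unity on $[0,1]$ yields smooth weights with $\gamma(\delta)\le\gamma+\varepsilon$.

For (a), apply Proposition 2 with $\ell=1$. For (b), let $C_1/\ell$ bound the number of constraints of $\widetilde W_\ell$. Take the smallest dyadic $\ell\le1$ with $C_1/\ell\le m$, or $\ell=1$ if there is none. Then $L=\log(1/(mh))+O(1)$. In both cases, let $L\to\infty$ and then $\varepsilon\to0$. ∎

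In three dimensions, adding $h^{-o(1)}$ constraints to the standard ones therefore cannot improve even the leading constant. If $\gamma>0$, keeping $\omega$ bounded requires as many constraints as a fixed fraction of all coefficients on the edges.

**Corollary 1.** *Let $d=3$, $\gamma>0$ and $0<\varepsilon<1$. Let $m_*$ be the least number of primal constraints for which some scaling achieves $\omega\le\bar\omega$. For every sufficiently large $\bar\omega$, and all $h$ small enough in terms of $\bar\omega$,*
$$e^{-(1+\varepsilon)\sqrt{\bar\omega}/\gamma}\le m_*h\le e^{-(1-\varepsilon)\sqrt{\bar\omega}/\gamma}.$$

*Proof.* Apply Theorem 1(b) with $m=\lfloor h^{-1}e^{-(1\pm\varepsilon)\sqrt{\bar\omega}/\gamma}\rfloor$. The infimum is greater than $\bar\omega$ for the upper sign and smaller for the lower sign. ∎

## 4 Examples

### 4.1 The case of a constant diffusion coefficient

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\alpha$ be constant.*

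*(a) At every point of an interior junction, the weights $\delta_j=\frac12$ minimize $\tau$.*

*(b) If some interior junction has $n\ge4$, then $\gamma^2\ge4/\pi^4$ for $d=2$ and $\gamma^2\ge16/\pi^4$ for $d=3$.*

*(c) Equality holds for every Cartesian partition of a box that has an interior junction. There the multiplicity scaling attains the asymptotics of Theorem 1.*

*Proof.* (a) Let $\Theta=\operatorname{diag}(\theta_j)$ and $(A_\delta a)_j=e_j-e_{j-1}$. Then $\tau=\|\Theta^{-1/2}A_\delta\Theta^{-1/2}\|_2$. The off-diagonal entries are
$$(A_\delta)_{j,j+1}=1-\delta_j,\qquad(A_\delta)_{j+1,j}=-\delta_j.$$
So the skew-symmetric part of $A_\delta$ is $A_{1/2}$ for every $\delta$. Taking the skew-symmetric part commutes with the congruence by $\Theta^{-1/2}$ and does not increase the norm.

(b) Test the matrix $\Theta^{-1/2}A_{1/2}\Theta^{-1/2}$ with the vector $(\exp(\mathrm ij\beta))_j$, where $\beta\in\frac{2\pi}n\mathbb Z$. Two applications of the inequality between the arithmetic and geometric means give
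$$\tau\ge\frac{|\sin\beta|}n\sum_j(\theta_j\theta_{j+1})^{-1/2}\ge|\sin\beta|\Big(\prod_j\theta_j\Big)^{-1/n}\ge\frac{n|\sin\beta|}{2\pi}.$$
For $n=4$, take $\beta=\pi/2$. For $n\ge5$, take $\beta$ within $\pi/n$ of $\pi/2$, so that $n|\sin\beta|\ge5\cos(\pi/5)>4$. Thus $\mu_J\ge2/\pi$, and Definition 2 gives the claim.

(c) Take $\delta=\frac12$ everywhere. An interior junction has four right angles and $\|A_{1/2}\|_2=1$, so $\tau=2/\pi$. A boundary junction has $n=2$. There $\tau=0$ if both boundary sides are of the same type, and $\tau=1/\pi$ otherwise. Hence $\gamma(\frac12)$ equals the lower bound in (b), and Proposition 2 applies with $\delta^\alpha=\frac12$. ∎

### 4.2 The case of layouts without logarithms

We return to an arbitrary patchwise constant coefficient.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and consider the standard space. The following are equivalent.*

1. *There is no interior junction. Every boundary junction has $n\le3$, and it has $n=2$ if exactly one of $F_0,F_n$ is a Dirichlet side.*
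2. *$\gamma=0$.*
3. *There are diagonal scalings with weights in $[0,1]$ for which $\omega\le C$ for all small $h$.*

*In this case both condition numbers are bounded for these scalings. Otherwise $\omega\ge c\log^2(1/h)$ for every scaling and all small $h$.*

*Proof.* We have $\mu_J=0$ exactly when $\delta$ can be chosen so that all linear forms $e_j$ coincide.

Suppose that $J$ has no Dirichlet side. For an interface, $e_j$ is a non-zero form in $a_j,a_{j+1}$. The forms can coincide only if all interfaces at $J$ belong to one patch. This excludes interior junctions and forces $n\le3$. Conversely, if $n\le3$ at such a boundary junction, giving $\Omega_2$ the weight one yields $e_j=a_2$ for all $j$.

If $J$ has a Dirichlet side, all $e_j$ must vanish. This is possible exactly when every interface at $J$ belongs to a patch with a Dirichlet side at $J$, which then receives the weight one. This means $n\le3$ for two Dirichlet sides and $n=2$ for one.

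So statements 1 and 2 are equivalent. Theorem 1 shows that 3 implies 2, and it gives the last assertion.

It remains to derive 3 from 1. Use the weights $\delta_j\in\{0,1\}$ just described in the proof of Proposition 2, with $\ell=1$ and a fixed $\varepsilon$. Since $T=0$, the expression (13) is at most $C\|w\|_\alpha$. By Lemma 4, the factor $\sqrt L$ in (11) comes only from the sets $U_J$ of free junctions. This settles $d=2$.

At a free junction, each $\chi_{kF}$ with $J\subset\partial F$ is constant on $U_J$. It equals zero on $\Omega_2$ and one on the other patches. We change $E$ so that the coefficients in the relative interior $J^\circ$ are taken from $\Omega_2$. This amounts to extending $\chi_{kF}$ by its constant value to $J^\circ$ and setting $y^{(k)}_i=0$ there.

On cells with $\widetilde K\subset U_J\cup J^\circ$, the function $\chi_{kF}*v_{kF}$ is then $0$ or $v_{kF}$, and $Y$ and $y^{(k)}$ vanish. These cells can be omitted from the weighted norm in (11). On every other cell meeting $U_J$ we have $r_F+h\ge c\rho_F$, hence $h(r_F+h)^{-2}\le C/\rho_F$. Lemma 4(a) now bounds the left-hand side of (11) by $C\|w\|_\alpha$. ∎

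One-sided weights are familiar from Neumann–Dirichlet methods [3]. A selection scaling is also used in [18], for non-matching patches.

**Example 1.** Let $\Omega$ be the L-shaped union of three unit squares, with $\alpha=1$ and $\Gamma_D$ the end side of one arm. At the re-entrant corner, equal weights give $e_2-e_1=(a_3-a_1)/2$ and $\tau^2=2/\pi^2$. At the other junctions, $\tau=0$. By Propositions 1 and 2, the multiplicity scaling on the standard space has
$$\kappa(P_{\rm BDDC})=(2/\pi^4+o(1))\log^2(1/h).$$
For the extruded domain, with Neumann top and bottom, it has $\kappa(P_{\rm IETI})=(8/\pi^4+o(1))\log^2(1/h)$. By Theorem 3, changing only the diagonal weights makes both condition numbers bounded.

## 5 Conclusions

For a fixed regular multipatch geometry and a fixed degree, we have found the asymptotically smallest value of the largest eigenvalue of IETI-DP and BDDC over all scalings of Definition 1. With the standard constraints, a better scaling removes the squared logarithm of [8] exactly on the layouts of Theorem 3. On all other layouts only its constant can be lowered, and non-diagonal scalings gain nothing at leading order. In three dimensions, $m$ optimally chosen constraints merely replace $H/h$ by $H/(mh)$.

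The results are asymptotic, and we give no rate for the $o(1)$ terms. Since $16/\pi^4\approx0.164$, lower-order terms can dominate on practical meshes. We have not determined the exact constant when only vertex values are primal. For IETI-DP in two dimensions and BDDC in three, our lower bounds concern the largest eigenvalue, as the smallest one may exceed one.
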